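\documentclass[number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online budget-balanced auctions for multi-driver ridesharing: a sharp logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ridesharing auctions in which passengers and drivers arrive online and a driver may serve several passengers. Drivers leave on arrival and have arbitrary private monotone trip costs. Passengers have private values, known in advance up to a factor $h$, and may misreport them, enter late or leave early. For every $\beta>L=1+\ln h$ we give a prior-free auction with refunds in which each driver is always paid by their own passengers. It is strategy-proof for drivers and strategy-proof in expectation for passengers. Its expected welfare is at least $\alpha(V-\beta C)$ for every offline schedule of value $V$ and cost $C$, where $\alpha=\frac12(1-L/\beta)$, or $\alpha=1-L/\beta$ if costs are subadditive.

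For trips of unbounded size, the threshold $L$ is exact and the factor $\frac12$ cannot be improved. Moreover, with subadditive costs and $\alpha=1-\varepsilon$, the best possible $\beta$ is $(1+o(1))\ln h/\varepsilon$ as $h\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln h)$. Without refunds, or with strategy-proofness for every outcome of the coins, a constant $\alpha$ requires $\beta=h^{\Omega(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

A ridesharing platform matches drivers who are about to travel with passengers who want a ride. If prices are set by an auction, passengers should have no reason to lie, the passengers of each trip should cover its cost, and valuable trips should take place. Meeting these goals when several passengers share a vehicle is one of the challenges listed in the survey of Furuhata et al.~\cite{furuhata}.

Schwarzstein and Schouery~\cite{ss} gave strategy-proof and budget-balanced auctions for a single driver. Each passenger has a reserve price that does not depend on the bids, and a trip is allowed when the reserve prices of its passengers cover its cost. They observed that repeating such an auction as drivers arrive destroys strategy-proofness, because a passenger can bid low, or enter late, in order to take part in a cheaper round. They proposed the design of online strategy-proof and budget-balanced auctions as a research problem.

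The difficulty is a conflict between the two requirements. Suppose that a passenger is served by an expensive driver and a cheap driver appears afterwards. The passenger must not regret having bid truthfully, so the price has to come down. Yet the expensive driver still has to be paid. A fixed reserve price avoids the conflict, but a high one excludes passengers who could be served cheaply, and a low one cannot finance expensive trips of high value.

We replace the reserve price by a \emph{fare} that is, in expectation, proportional to the bid. The fare goes to the driver and is never refunded. A lottery removes the incentive to lower the fare by bidding less, and all refunds come out of a separate surcharge.

\subsection{Literature review}

The welfare guarantees in~\cite{ss} are for one driver and are measured net of reserve prices. Iwase et al.~\cite{iwase} give a polynomial-time truthful and budget-balanced mechanism for several vehicles. It is offline, and they leave theoretical efficiency bounds open.

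In offline cost sharing, costs are public and efficiency is usually measured by the social cost, which is the cost of service plus the value of the unserved agents~\cite{rs}. Logarithmic approximations are known for very general costs~\cite{gs,do}. In particular, Fu et al.~\cite{fu} lose a factor $O(\log\min\{n,h\})$ for $n$ agents with values in $[1,h]$. Logarithmic losses are necessary~\cite{dmrs,fu}.

For online auctions without costs, Hajiaghayi et al.~\cite{hkmp} show that greedy allocation with critical-value payments is truthful and $2$-competitive when agents can shrink their time windows but not extend them. We adopt this restriction, without which strong impossibility results hold~\cite{ln}. The effect of having to fix prices at the moment of service is studied in~\cite{bbr,fflmr}.

Online double auctions have been studied mainly for traders who buy or sell one unit of a common good. Blum et al.~\cite{bsz} obtain competitive ratios that grow logarithmically with the spread of the values. Bredin et al.~\cite{chain} build truthful auctions with no deficit and evaluate their efficiency experimentally. Zhao et al.~\cite{zhao} show that no deterministic truthful auction is competitive against an unrestricted adversary. We know of no earlier worst-case welfare guarantee for online budget-balanced auctions with shared trips, private trip costs and passengers who can wait strategically.

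Our construction uses several known tools. The distribution of our reserve prices is the standard one for pricing without a prior~\cite{em}. Mixing a mechanism with a strictly truthful lottery appears in~\cite{nst,fkkv}. The surcharge follows~\cite{hkmp}, and the analysis of the allocation is the classical greedy argument~\cite{fnw}. Theorem~\ref{thm:threshold} adapts the public good arguments of~\cite{mp,dmrs,fu}. The shrinking pools of Lemma~\ref{lem:cover} follow an idea of~\cite{kvv,kpv}.

\subsection{Our contribution}

We call an auction \emph{$(\alpha,\beta)$-competitive} if its expected welfare is at least $\alpha(V-\beta C)$ for every offline schedule of value $V$ and cost $C$. Suppose that each value is known in advance up to a factor $h$, and let $L=1+\ln h$. Passengers may shrink their time windows, and drivers leave as soon as they arrive.

We propose the \emph{Random Fare} (RF) auction. It is strategy-proof for drivers, whose monotone cost functions are entirely private, and strategy-proof in expectation for passengers. Individual rationality and the budget balance of each trip hold for every outcome of its coins. For every $\beta>L$, it is
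\[
\Bigl(\tfrac12\bigl(1-\tfrac L\beta\bigr),\ \beta\Bigr)\text{-competitive,}
\]
whatever the number of passengers, the number of drivers and the size of the trips. The factor $\frac12$ disappears when costs are subadditive, which models an ample supply of vehicles (Theorems~\ref{thm:sp} and~\ref{thm:welfare}).

We then bound all auctions with these incentive and budget properties. The bounds hold even with public costs. The first three use trips of unbounded size.
\begin{enumerate}
\item No $\alpha>0$ is possible when $\beta<L$ (Theorem~\ref{thm:threshold}). The threshold is therefore exactly $1+\ln h$. It is the same as for one offline driver with a public cost.
\item With subadditive costs and $\alpha=1-\varepsilon$, the RF auction has $\beta=L/\varepsilon$. As $h\to\infty$ with $\ln(1/\varepsilon)=o(\ln h)$, this is optimal up to a factor $3+o(1)$. It is optimal up to $1+o(1)$ if also $\varepsilon\to0$ (Theorem~\ref{thm:loss} and Corollary~\ref{cor:sharp}). This is our main impossibility result.
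\item With general costs, $\alpha\le\frac12$ for every $\beta$ (Proposition~\ref{prop:half}).
\item An auction that gives no refunds, or that is strategy-proof for every outcome of its coins, needs $\beta\ge\frac14h^{\alpha/5}$ (Theorem~\ref{thm:refund}). For constant $\alpha$, this is exponentially worse than the RF auction.
\end{enumerate}

When costs are public, the assumption on values can be replaced by one on costs. If each feasible trip costs between $1/G$ times and once the sum of its passengers' direct costs, then values may be arbitrary, and $\ln G$ takes the place of $\ln h$ (Theorem~\ref{thm:public}).

\paragraph{Paper organization} Section~\ref{sec:model} defines the model. Section~\ref{sec:auction} presents the RF auction and Section~\ref{sec:guarantees} proves its guarantees. Section~\ref{sec:limits} contains the impossibility results, and Section~\ref{sec:conclusion} discusses what remains open.

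\section{Auction-based online ridesharing}\label{sec:model}

Each passenger $i$ has a private \emph{window}, which is an interval of time, and a private value $v_i\in[\ell_i,h\ell_i]$ for being served by a driver who arrives in that window. The numbers $\ell_i>0$ and $h\ge1$ are public. For example, $\ell_i$ may be proportional to the length of the ride. The passenger makes one sealed report, consisting of a bid $b_i\in[\ell_i,h\ell_i]$ and a subinterval of the window. The system receives the report when this subinterval starts and must settle the price $p_i$ when it ends. A served passenger has utility $v_i-p_i$.

Drivers arrive one at a time. A \emph{trip} is a set of passengers. Driver $d$ has a private function $\cost_d$ from trips to $[0,\infty]$, with $\cost_d(\emptyset)=0$. It is \emph{monotone}: $\cost_d(A)\le\cost_d(B)$ for $A\subseteq B$. A trip is \emph{feasible} if its cost is finite, so this function also encodes capacity and routing constraints. It does not depend on the passengers' reports. On arrival, the driver reports a cost function and is irrevocably given a trip $A_d$ and a payment. The driver's utility is the payment minus $\cost_d(A_d)$. The system knows nothing about future arrivals.

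Costs are \emph{subadditive} if $\cost_d(A\cup B)\le\cost_d(A)+\cost_d(B)$ for all $d$, $A$ and $B$. This describes an operator who can send as many vehicles as needed. A single vehicle with a binding capacity is not subadditive.

An online auction, possibly randomized, is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item \emph{Strategy-proofness.} For any fixed reports of the others, reporting truthfully maximizes each participant's expected utility. The expectation is over the coins of the auction.
\item \emph{Individual rationality.} For every outcome of the coins, served passengers have $0\le p_i\le b_i$, unserved passengers have $p_i=0$, and each driver is paid at least the reported cost of their trip.
\item \emph{Budget balance.} For every outcome of the coins, each driver $d$ is paid at most $\sum_{i\in A_d}p_i$.
\end{itemize}
When we say that costs are public, strategy-proofness is required only for passengers.

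A \emph{schedule} $S$ gives pairwise disjoint feasible trips $S_d$ to the drivers, so that $d$ arrives in the window of every member of $S_d$. We write $v(A)=\sum_{i\in A}v_i$ and $v(S)=\sum_dv(S_d)$, and similarly for other quantities attached to passengers. We also write $\cost(S)=\sum_d\cost_d(S_d)$. The \emph{welfare} $W$ of an auction is the value minus the cost of the schedule it produces under truthful reports. Admissibility implies $W\ge0$.

For $0<\alpha\le1\le\beta$, an auction is \emph{$(\alpha,\beta)$-competitive} if
\[
\E[W]\ \ge\ \alpha\bigl(v(S)-\beta\,\cost(S)\bigr)
\]
for every instance, fixed independently of the coins, and every schedule $S$.

\section{The Random Fare auction}\label{sec:auction}

Fix $\beta>L=1+\ln h$ and define
\[
\lambda=1-\frac L\beta,\qquad \kappa=\frac1{\beta-\ln h}.
\]
Both numbers lie in $(0,1)$, and they satisfy
\begin{equation}\label{eq:id}
\kappa\Bigl(\lambda+\frac1\beta\Bigr)=\frac1\beta,\qquad \frac{1-\kappa}{\kappa}=\lambda\beta .
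\end{equation}

\subsection{Fares and trips}

After passenger $i$ reports, an independent lottery gives them a \emph{weight} $w_i$.
\begin{itemize}
\item With probability $\lambda$, the passenger has no reserve price and $w_i=b_i$.
\item Otherwise, the passenger has a reserve price $r_i$. The remaining probability $L/\beta$ is distributed as an atom of mass $1/\beta$ at $r_i=\ell_i$ and a density $1/(\beta r)$ on $(\ell_i,h\ell_i]$. If $b_i\ge r_i$, then $w_i=r_i$. If $b_i<r_i$, the passenger is \emph{rejected} and $w_i=0$.
\end{itemize}
The \emph{fare} of $i$ is $\kappa w_i$. We always have $w_i\le b_i$, and by~\eqref{eq:id},
\begin{equation}\label{eq:fare}
\E[\kappa w_i]=\kappa\Bigl(\lambda b_i+\frac{\ell_i}\beta+\frac{b_i-\ell_i}\beta\Bigr)=\frac{b_i}\beta .
\end{equation}

A passenger is \emph{waiting} if their reported window is open and they are neither rejected nor already served. When driver $d$ arrives, $A_d$ is the set $A$ of waiting passengers that maximizes
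\begin{equation}\label{eq:choice}
\kappa w(A)-\cost_d(A),
\end{equation}
using the reported costs. Ties are broken by a total order on trips that is fixed in advance. The driver is paid the fares $\kappa w(A_d)$.

\subsection{Prices}

Fix the reports of everyone except passenger $i$, and the lotteries of the other passengers. Let $J_i$ be the set of weights in $[\ell_i,h\ell_i]$ with which $i$, if not rejected, would be served in the reported window.

\begin{lemma}\label{lem:monotone}
The set $J_i$ is upward closed in $[\ell_i,h\ell_i]$ and does not depend on the bid or the lottery of $i$. Shrinking the reported window can only shrink $J_i$.
\end{lemma}

\begin{proof}
Consider the run of the auction without $i$, and let $R_d$ be the set of passengers waiting for driver $d$ in that run. Let $J_{i,d}$ be the set of weights $w_i$ for which the trip that $d$ would get from $R_d\cup\{i\}$ contains $i$. It does not depend on the report or the lottery of $i$. It is upward closed, since raising $w_i$ increases~\eqref{eq:choice} equally for all trips containing $i$ and does not affect the others.

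If the trip chosen from $R_d\cup\{i\}$ does not contain $i$, then it is the trip chosen from $R_d$, because the tie-breaking order is fixed. By induction, the runs with and without $i$ choose the same trips until $i$ is served. Hence $J_i$ is the union of the sets $J_{i,d}$ over the drivers who arrive in the reported window.
\end{proof}

The \emph{critical weight} of $i$ is $\theta_i=\inf J_i$. A served passenger pays
\begin{equation}\label{eq:price}
p_i=\begin{cases}
\kappa w_i+(1-\kappa)\theta_i, & \text{if $i$ has no reserve price,}\\
\kappa w_i, & \text{otherwise.}
\end{cases}
\end{equation}
The system keeps the surcharge $(1-\kappa)\theta_i$. It can collect the surcharge at pick-up, using the drivers seen so far, and refund the difference if later drivers in the window lower $\theta_i$.

The auction never optimizes over several drivers at once. To find $\theta_i$, it repeats the run without $i$ and compares, for each driver, the best trips with and without $i$. With $n$ passengers and $m$ drivers, it solves $O(nm)$ single-driver problems. This takes polynomial time when trips have bounded size.

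\begin{theorem}\label{thm:sp}
The RF auction is admissible. For drivers, it is strategy-proof for every outcome of the coins.
\end{theorem}

\begin{proof}
A driver faces a menu of trips and payments that does not depend on their report, and receives the best entry according to that report. The menu contains the empty trip. This gives strategy-proofness and individual rationality for drivers. Each served passenger pays at least their fare, which gives budget balance. A served passenger has $\theta_i\le w_i\le b_i$, so $0\le p_i\le b_i$.

Now fix a passenger of value $v$, the reports of the others and their lotteries, and drop the index $i$. First fix the reported window as well. A bid $b\notin J$ is never served, since $w\le b$, and gives utility $0$. A bid $b\in J$ is served when there is no reserve price, and when $r\in J$ and $r\le b$. Let $a=(v-\kappa\ell)/\beta\ge0$ if $\ell\in J$, and $a=0$ otherwise. The expected utility of the bid $b\in J$ is
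\[
\lambda\bigl(v-\theta-\kappa(b-\theta)\bigr)+\int_\theta^b\frac{v-\kappa r}{\beta r}\,dr+a .
\]
By the first identity in~\eqref{eq:id}, this equals
\begin{equation}\label{eq:utility}
\lambda(v-\theta)+\frac1\beta\int_\theta^b\Bigl(\frac vr-1\Bigr)dr+a .
\end{equation}
If $v\in J$, then~\eqref{eq:utility} is maximized at $b=v$, where it is nonnegative. If $v\notin J$, then $v\le\theta$ and $a=0$, so~\eqref{eq:utility} is at most $0$. Thus $b=v$ is optimal for every reported window.

The utility of $b=v$ is $0$ when $v\notin J$, and is given by~\eqref{eq:utility} otherwise. It cannot decrease when $J$ grows, as this can only lower $\theta$ and raise $a$. By Lemma~\ref{lem:monotone}, it is optimal to report the whole window. Averaging over the other lotteries completes the proof.
\end{proof}

\subsection{Example}

Let $h=e$, $\beta=4$ and $\ell_i=6$, so that $\lambda=\frac12$ and $\kappa=\frac13$. Passengers 1 and 2 bid $15$ and $12$ and get no reserve price. Passenger 3 bids $14$ and gets the reserve price $9$. Their fares are $5$, $4$ and $3$. The first driver can serve any nonempty subset of $\{1,2\}$ at cost $8$, and the second any nonempty subset of $\{1,3\}$ at cost $5.5$. All windows contain both arrivals.

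The first driver takes $\{1,2\}$ and is paid $9$. At that moment the critical weights are $12$ and $9$, so the passengers are charged $13$ and $10$. The second driver leaves empty. However, had passenger 1 still been waiting, this driver would have served them with any weight above $7.5$. Thus $\theta_1=7.5$, and passenger 1 gets a refund of $3$. The payment of the first driver is unaffected.

\section{Guarantees on welfare and profit}\label{sec:guarantees}

\subsection{Private costs}

We first bound the welfare in terms of the weights.

\begin{lemma}\label{lem:greedy}
Under truthful reports, for every outcome of the coins and every schedule $S$,
\[
W\ \ge\ \frac{1-\kappa}{2\kappa}\bigl(\kappa w(S)-\cost(S)\bigr).
\]
If costs are subadditive, the same holds without the factor $2$.
\end{lemma}

\begin{proof}
Let $X$ be the set of served passengers. The chosen trips cost at most $\kappa w(X)$ in total, and $v(X)\ge w(X)$. So $W\ge(1-\kappa)w(X)$.

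Let $S'_d$ consist of the members of $S_d$ who are neither rejected nor in $X$. They are all waiting when $d$ arrives, and
\begin{equation}\label{eq:left}
\sum_dw(S'_d)\ \ge\ w(S)-w(X).
\end{equation}
Comparing $A_d$ with $S'_d$ in~\eqref{eq:choice} and using monotonicity, we get
\begin{equation}\label{eq:compare}
\kappa w(A_d)-\cost_d(A_d)\ \ge\ \kappa w(S'_d)-\cost_d(S_d).
\end{equation}
Summing over $d$ and applying~\eqref{eq:left} gives $2\kappa w(X)\ge\kappa w(S)-\cost(S)$.

If costs are subadditive, compare $A_d$ with the disjoint union $A_d\cup S'_d$ instead. This gives $\kappa w(S'_d)\le\cost_d(S'_d)\le\cost_d(S_d)$. By~\eqref{eq:left}, $\kappa w(X)\ge\kappa w(S)-\cost(S)$.
\end{proof}

\begin{theorem}\label{thm:welfare}
For every $\beta>L$, the RF auction is $\bigl(\frac12(1-L/\beta),\beta\bigr)$-competitive. On instances with subadditive costs, it is $(1-L/\beta,\beta)$-competitive.
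\end{theorem}

\begin{proof}
Take expectations in Lemma~\ref{lem:greedy}. We have $\E[\kappa w(S)]=v(S)/\beta$ by~\eqref{eq:fare}, and $(1-\kappa)/\kappa=\lambda\beta$ by~\eqref{eq:id}.
\end{proof}

A small change also guarantees \emph{profit}, that is, total price minus total cost. Offer the drivers only half of the fares, replacing $\kappa$ by $\kappa/2$ in~\eqref{eq:choice} and in their payments, and keep~\eqref{eq:price}. The proofs above show that this auction is admissible and $(\lambda/2,2\beta)$-competitive. Its profit is at least $\kappa w(X)-\sum_d\cost_d(A_d)$. By~\eqref{eq:left} and the analogue of~\eqref{eq:compare}, this is at least $\frac\kappa2w(S)-\cost(S)$. So its expected profit is at least $v(S)/(2\beta)-\cost(S)$ for every schedule $S$.

\subsection{Public costs and unbounded values}

In this subsection, costs are public, and values and bids are arbitrary nonnegative numbers. We assume instead that there are public \emph{direct costs} $c_i>0$ and a public $G\ge1$ such that
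\begin{equation}\label{eq:gain}
c(A)/G\ \le\ \cost_d(A)\ \le\ c(A)\qquad\text{for every $d$ and every feasible trip $A$.}
\end{equation}
For example, $G=k$ works if trips have at most $k$ passengers, and each costs at least its largest direct cost and at most the sum of its direct costs.

\begin{theorem}\label{thm:public}
Let $0<\varepsilon<1$, and let $h>1$ solve $h/(1+\ln h)=G/\varepsilon$. For public costs satisfying~\eqref{eq:gain} and arbitrary values, there is an admissible $\bigl(\frac12(1-\varepsilon)^2,\beta'\bigr)$-competitive auction, where
\[
\beta'=\frac{1+\ln h}{\varepsilon}+1+\frac1{1-\varepsilon}.
\]
The factor $\frac12$ can be dropped for subadditive costs. For fixed $\varepsilon$ and $G\to\infty$, we have $\beta'=(1+o(1))\ln G/\varepsilon$.
\end{theorem}

\begin{proof}
Set $\ell_i=c_i/G$ and $\beta=L/\varepsilon$. Then $\lambda=1-\varepsilon$ and $G/h=1/\beta\le\kappa\le\varepsilon$. In particular, $\kappa h\ell_i\ge c_i$. Run the RF auction with weights in $[\ell_i,\infty)$ and three changes.
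\begin{itemize}
\item A passenger is also rejected if $b_i<\ell_i$ or $r_i=\ell_i$.
\item Drivers are paid their costs.
\item A served passenger with no reserve price pays $\kappa\bar b_i+(1-\kappa)\theta_i$, where $\bar b_i=\max\{\theta_i,\min\{b_i,h\ell_i\}\}$.
\end{itemize}
Lemma~\ref{lem:monotone} still holds, and prices are still at most bids. The expected utility of a bid $b\in J$ is~\eqref{eq:utility} with $a=0$ and with $\bar b$ in place of $b$. It is at most $0$ if $v\notin J$. If $v\in J$, it is maximized at $b=v$, where it is nonnegative and nonincreasing in $\theta$. Strategy-proofness follows as before.

Every served passenger pays at least $\min\{\kappa w_i,c_i\}$. Let $H$ be the set of $i\in A_d$ with $\kappa w_i>c_i$. Comparing $A_d$ with $H$ in~\eqref{eq:choice} and using~\eqref{eq:gain}, we get
\[
\cost_d(A_d)\le\kappa w(A_d\setminus H)+\cost_d(H)\le\sum_{i\in A_d}\min\{\kappa w_i,c_i\}.
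\]
This proves budget balance.

Finally, $\E[w_i]\ge\lambda(v_i-\ell_i)$, and $\ell(S)\le\cost(S)$ by~\eqref{eq:gain}. Lemma~\ref{lem:greedy} gives
\[
\E[W]\ge\frac{(1-\kappa)\lambda}2\Bigl(v(S)-\cost(S)-\frac{\cost(S)}{\kappa\lambda}\Bigr),
\]
without the factor $2$ in the subadditive case. The result follows from $1/(\kappa\lambda)=\beta+1/\lambda$, $(1-\kappa)\lambda\ge(1-\varepsilon)^2$ and $W\ge0$.
\end{proof}

\section{Limits of budget-balanced online auctions}\label{sec:limits}

Throughout this section, costs are public and $\ell_i=1$, so values lie in $[1,h]$. We use Myerson's payment identity~\cite{myerson} in the following form. Fix everything except one passenger's value $v$, and let $x(v)$ and $p(v)$ be their probability of service and expected price. In an admissible auction, the utility $U(v)=vx(v)-p(v)$ satisfies
\begin{equation}\label{eq:myerson}
U(v)=U(1)+\int_1^vx(u)\,du,\qquad U(1)\ge0 .
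\end{equation}

\subsection{The threshold is exact}

\begin{theorem}\label{thm:threshold}
Let $0<\delta<1$ and $\beta\le(1-\delta)L$. Consider $k$ passengers and one driver for whom every nonempty trip costs $(1+\delta)k$. An admissible auction that is $(\alpha,\beta)$-competitive on these instances has $\alpha\le3h/(\delta^4k)$.
\end{theorem}

\begin{proof}
Draw the values independently with $\Pr[v_i\ge u]=1/u$ for $u\in[1,h]$. Then $\E[v_i]=L$, $\E[v_i^2]\le2h$ and $\Pr[v_i=h]=1/h$. For fixed values of the others, \eqref{eq:myerson} gives
\[
\E[p(v_i)]\le\E[v_ix(v_i)]-\int_1^h\frac{x(u)}u\,du=x(h).
\]
Let $D$ indicate that the driver serves someone, and let $N$ be the number of values equal to $h$. The expected total price is at most $\sum_i\E[D\mid v_i=h]=\E[DhN]$. By budget balance it is at least $(1+\delta)k\,\E[D]$. Since $hN$ has mean $k$ and variance at most $hk$, the Cauchy--Schwarz inequality gives
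\[
\delta k\,\E[D]\le\E[D(hN-k)]\le\sqrt{hk\,\E[D]}.
\]
Hence $\E[D]\le h/(\delta^2k)$. By Cauchy--Schwarz again,
\[
\E[W]\le\E\Bigl[D\sum_iv_i\Bigr]\le kL\,\E[D]+\sqrt{2hk\,\E[D]}\le\frac{3hL}{\delta^2}.
\]
Comparison with the schedule that serves everyone gives $\E[W]\ge\alpha k(L-\beta(1+\delta))\ge\alpha k\delta^2L$.
\end{proof}

Letting $k\to\infty$ rules out every $\alpha>0$ when $\beta<L$. These instances also satisfy~\eqref{eq:gain} with $G=k$. Taking $h=k/\ln k$ shows that a constant $\alpha$ requires $\beta\ge(1-o(1))\ln G$ in the setting of Theorem~\ref{thm:public}.

\subsection{Hidden covers}

To bound $\alpha$ above the threshold, we will force the auction to spend money on overlapping trips. The tool is a sequence of sets that contains nearly perfect covers, but from which an online rule can cover only about as well as by choosing at random.

An \emph{online rule} sees sets one at a time and irrevocably accepts or declines each. It may use randomness that is independent of the sequence.

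\begin{lemma}\label{lem:cover}
For every $\eta\in(0,1)$ and integer $Q\ge1$, there are a finite set $\Omega$, with uniform probability measure $\mu$, and a random finite sequence of subsets of $\Omega$, divided into $Q$ rounds, with the following properties.
\begin{enumerate}
\item[(a)] Each round contains pairwise disjoint sets, called \emph{planted}, of total measure at least $1-\eta$.
\item[(b)] For an online rule, let $Y_j$ be the expected sum of the measures of the sets accepted in rounds $1,\dots,j$, and let $C_j$ be the expected measure of their union. Then $C_j\le1-e^{-(1+\eta)Y_j}+\eta Y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose integers $K\ge2$, $B$ and $M$ such that
\[
-K\ln(1-1/K)\le1+\eta,\qquad(1-1/K)^B\le\eta,\qquad M\ge1/\eta .
\]
A point $\omega\in\Omega$ has a coordinate $\omega_{j,s,a}\in\{1,\dots,K\}$ for each $1\le j\le Q$, $1\le s\le B$ and $1\le a\le M$. Under $\mu$, the coordinates are independent and uniform.

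Round $j$ has $B$ phases. Phase $s$ has a \emph{pool} $P_{j,s}$, with $P_{j,1}=\Omega$, and presents the $M$ sets
\[
X_{j,s,a}=\{\omega\in P_{j,s}:\omega_{j,s,a}=1\},\qquad a=1,\dots,M.
\]
After the phase, an index $\sigma(j,s)$ is drawn uniformly and independently. The set $X_{j,s,\sigma(j,s)}$ is planted, and it is removed from the pool to form $P_{j,s+1}$. We have $\mu(P_{j,s})=(1-1/K)^{s-1}$, which proves~(a).

The sets of a phase have equal measure, and the decisions about them are independent of the index drawn afterwards. So the accepted planted sets of rounds $1,\dots,j$ have expected total measure $Y_j/M\le\eta Y_j$.

Now fix all the indices and all the decisions, and draw $\omega$ from $\mu$. The coordinates with planted indices determine which pools contain $\omega$. Let $Z(\omega)$ count the accepted non-planted sets of rounds $1,\dots,j$ whose pool contains $\omega$. Given the planted coordinates, each of these sets contains $\omega$ independently with probability $1/K$. Thus $\omega$ avoids all accepted non-planted sets of these rounds with conditional probability
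\begin{equation}\label{eq:avoid}
(1-1/K)^{Z(\omega)}\ \ge\ e^{-(1+\eta)Z(\omega)/K}.
\end{equation}
Over all the randomness, $\E[Z/K]$ is the expected sum of the measures of these sets, so it is at most $Y_j$. By Jensen's inequality, their union has expected measure at most $1-e^{-(1+\eta)Y_j}$. Adding the planted sets proves~(b).
\end{proof}

\subsection{The loss above the threshold}

For $0<\alpha<1$, let
\[
\varphi(\alpha)=-\int_0^1\ln(1-\alpha z)\,dz=\sum_{j\ge1}\frac{\alpha^j}{j(j+1)} .
\]
The series shows that $\alpha/2\le\varphi(\alpha)\le1$, and that $\varphi(\alpha)\to1$ as $\alpha\to1$. With subadditive costs, the RF auction has $\beta(1-\alpha)=1+\ln h$.

\begin{theorem}\label{thm:loss}
Let $0<\alpha<1$. If an admissible auction is $(\alpha,\beta)$-competitive on all instances with subadditive costs, then
\[
\beta(1-\alpha)\ \ge\ \varphi(\alpha)\ln\frac h{2\beta}.
\]
\end{theorem}

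The proof presents passengers of decreasing values in successive stages. Hidden covers force the passengers of each stage to pay about a $\varphi(\alpha)/\beta$ fraction of their value. Each passenger can imitate those of the next stage, so these payments force the probability of service to rise with the value. It starts at about $\alpha$ and cannot exceed $1$.

\begin{proof}
We may assume that $h>2\beta$. Fix integers $T,Q\ge2$ and a small $\eta>0$, and take $\Omega$ from Lemma~\ref{lem:cover}.

\emph{The instance.} There are $T+1$ consecutive stages. Let $\rho=(h/(2\beta))^{1/(T-1)}$. Put $u_t=h/\rho^{t-1}$ for $t\le T$, so that $u_T=2\beta$, and put $u_{T+1}=1$. Choose positive probabilities $\pi_1,\dots,\pi_{T+1}$ that sum to $1$ and grow so quickly that
\begin{equation}\label{eq:growth}
\sum_{s<t}\pi_su_s\le\eta\,\pi_tu_t\qquad\text{for all }t\le T+1 .
\end{equation}
Place $N$ passengers at each point of $\Omega$, where $N\pi_t\ge\eta^{-2}$ for all $t$. Each passenger independently gets \emph{level} $t$ with probability $\pi_t$. A passenger of level $t$ has value $u_t$ and a window consisting of stages $t,\dots,T+1$. Let $V_t=N|\Omega|\pi_tu_t$ be the expected total value of level $t$.

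Each stage $t\le T$ uses an independent copy of the sequence of Lemma~\ref{lem:cover}, also independent of the levels. A set $X$ of round $j$ becomes a driver who can serve any nonempty set of passengers placed in $X$, at cost
\[
(1-j/Q)\,\mu(X)\,V_t/\beta .
\]
All other nonempty trips are infeasible for this driver. Stage $T+1$ has one driver, who can serve any set at cost $0$. All these costs are monotone and subadditive.

The number of level-$t$ passengers at a point is binomial. Its expected absolute deviation from $N\pi_t$ is at most $\sqrt{N\pi_t}\le\eta N\pi_t$. Hence, for any random $X\subseteq\Omega$, even one that depends on the levels,
\begin{equation}\label{eq:conc}
\E[\text{value of the level-$t$ passengers placed in }X]\le(\E[\mu(X)]+\eta)V_t .
\end{equation}

\emph{Step 1: each stage is expensive.} Fix $t\le T$, and say that a set of stage $t$ is accepted if its driver gets a nonempty trip. This defines an online rule. Let $Y_j$ and $C_j$ be as in Lemma~\ref{lem:cover}, with $Y_0=0$.

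Delete all drivers after round $j$ of stage $t$. As the auction is online, its earlier decisions do not change. Consider the schedule in which the planted drivers of round $j$ serve the level-$t$ passengers in their sets. By~(a), its value minus $\beta$ times its cost is at least $(1-\eta)(j/Q)V_t$ in expectation. On the other hand, the auction serves nobody of level above $t$. By~\eqref{eq:growth} and~\eqref{eq:conc}, its expected welfare is at most $(C_j+2\eta)V_t$. Competitiveness and~(b) now give
\begin{equation}\label{eq:Y}
1-e^{-(1+\eta)Y_j}+\eta Y_j\ \ge\ \alpha j/Q-3\eta .
\end{equation}
The left side is increasing in $Y_j$. Let $y_j(\eta)$ be the least nonnegative value of $Y_j$ that satisfies~\eqref{eq:Y}. Then $y_j(\eta)\to-\ln(1-\alpha j/Q)$ as $\eta\to0$.

We return to the full instance. Summing by parts, the expected cost of the trips of stage $t$ is
\[
\frac{V_t}\beta\sum_{j=1}^Q\Bigl(1-\frac jQ\Bigr)(Y_j-Y_{j-1})
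=\frac{V_t}{\beta Q}\sum_{j=1}^{Q-1}Y_j\ \ge\ (g+\eta)V_t,
\]
where
\[
g=\frac1{\beta Q}\sum_{j=1}^{Q-1}y_j(\eta)-\eta .
\]
Note that $g\to\varphi(\alpha)/\beta$ if we let $\eta\to0$ and then $Q\to\infty$.

\emph{Step 2: each level pays for its stage.} Choose a passenger uniformly at random. Let $x_t$ and $q_t$ be their probability of service and expected price, given that they have level $t$. The drivers of stage $t$ carry only passengers of level at most $t$, and these passengers cover their costs. Prices are nonnegative, and by~\eqref{eq:growth} the levels below $t$ pay at most $\eta V_t$ in expectation. So level $t$ pays at least $gV_t$ in expectation, that is,
\begin{equation}\label{eq:pay}
q_t\ge g\,u_t\qquad\text{for }t\le T .
\end{equation}
The last driver can serve all of level $T+1$ at no cost. Therefore $\alpha V_{T+1}\le\E[W]\le(x_{T+1}+\eta)V_{T+1}$, and so $x_{T+1}\ge\alpha-\eta$.

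\emph{Step 3: incentives.} A passenger of level $t$ can report the bid and the window of level $t+1$. Their level is independent of the rest of the instance, so averaging the strategy-proofness constraints gives
\[
u_tx_t-q_t\ \ge\ u_tx_{t+1}-q_{t+1}\qquad\text{for }t\le T .
\]
Put $z_t=x_t-q_t/u_t$. For $t<T$, dividing by $u_t=\rho u_{t+1}$ and using~\eqref{eq:pay}, we get
\[
z_t\ \ge\ z_{t+1}+\Bigl(1-\frac1\rho\Bigr)\frac{q_{t+1}}{u_{t+1}}\ \ge\ z_{t+1}+\Bigl(1-\frac1\rho\Bigr)g .
\]
For $t=T$, individual rationality gives $q_{T+1}\le x_{T+1}$, so $z_T\ge(\alpha-\eta)\bigl(1-\frac1{2\beta}\bigr)$. Also, $z_1\le1-g$ by~\eqref{eq:pay}. Together,
\[
1-g\ \ge\ (\alpha-\eta)\Bigl(1-\frac1{2\beta}\Bigr)+(T-1)\Bigl(1-\frac1\rho\Bigr)g .
\]
Let $\eta\to0$, then $Q\to\infty$, and then $T\to\infty$. Since $(T-1)(1-1/\rho)\to\ln(h/(2\beta))$, we obtain
\[
\beta(1-\alpha)\ \ge\ \varphi(\alpha)-\frac\alpha2+\varphi(\alpha)\ln\frac h{2\beta}.
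\]
The theorem follows from $\varphi(\alpha)\ge\alpha/2$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For $0<\varepsilon<1$, let $\beta^*$ be the infimum of the $\beta$ for which some admissible auction is $(1-\varepsilon,\beta)$-competitive on all instances with subadditive costs. Whether costs are public or private,
\[
\max\Bigl\{L,\ \frac{\varphi(1-\varepsilon)}\varepsilon\ln\frac{\varepsilon h}{2L}\Bigr\}\ \le\ \beta^*\ \le\ \frac L\varepsilon .
\]
If $h\to\infty$ and $\ln(1/\varepsilon)=o(\ln h)$, then $\beta^*\ge(\frac13-o(1))L/\varepsilon$. If also $\varepsilon\to0$, then $\beta^*=(1+o(1))\ln h/\varepsilon$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:welfare}, and the bound $L$ is Theorem~\ref{thm:threshold}. The other bound is Theorem~\ref{thm:loss}, applied to an attainable $\beta\le L/\varepsilon$. Under the stated limits, $\ln(\varepsilon h/(2L))=(1-o(1))L$. Finally, $\max\{\varepsilon,\varphi(1-\varepsilon)\}\ge\max\{\varepsilon,(1-\varepsilon)/2\}\ge\frac13$, and $\varphi(1-\varepsilon)\to1$ as $\varepsilon\to0$.
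\end{proof}

\subsection{Scarce vehicles}

The factor $\frac12$ is due to online arrivals alone. The next bound is in the spirit of~\cite{kpv}, and we include it for completeness.

\begin{proposition}\label{prop:half}
Every online algorithm that is $(\alpha,\beta)$-competitive for all monotone costs has $\alpha\le\frac12$, even without incentive or budget constraints.
\end{proposition}

\begin{proof}
Use the construction of Lemma~\ref{lem:cover} with $Q=1$. At each point, place one passenger of value $1$ who is present throughout. Each phase becomes one driver, who can serve a subset of any one of its $M$ sets at cost $0$, and nothing else. The planted sets serve at least a $1-\eta$ fraction of the passengers.

The algorithm accepts at most one set per phase. So its planted sets have expected measure at most $\eta$, and $Z(\omega)$ is at most the number of pools containing $\omega$. That number is stochastically dominated by a geometric variable of mean $K$. The expectation of the left side of~\eqref{eq:avoid} is therefore at least
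\[
\sum_{s\ge1}\frac1K\Bigl(1-\frac1K\Bigr)^{2s-1}=\frac{K-1}{2K-1}.
\]
Hence $\alpha(1-\eta)\le K/(2K-1)+\eta$. Let $\eta\to0$ and $K\to\infty$.
\end{proof}

\subsection{Refunds and lotteries are necessary}

An auction \emph{gives no refunds} if appending drivers to an instance never lowers a passenger's expected price. This includes every admissible auction that fixes the price at pick-up. An auction is \emph{universally strategy-proof} if it remains strategy-proof when its coins are fixed. This includes every deterministic admissible auction.

\begin{theorem}\label{thm:refund}
Suppose that an admissible auction is $(\alpha,\beta)$-competitive on instances with one passenger. If it gives no refunds, or if it is universally strategy-proof, then $\beta\ge\frac14h^{\alpha/5}$.
\end{theorem}

\begin{proof}
Let $T=\lfloor\log_{4\beta}h\rfloor$. It suffices to show that $T\le4/\alpha$, as then $\log_{4\beta}h\le5/\alpha$. Assume $T\ge1$. Drivers $1,\dots,T$ arrive in this order within the passenger's window, and driver $t$ has cost $\gamma_t=h/(4\beta)^t\ge1$. Let $\mathcal I_t$ be the instance with only the first $t$ drivers, and define $x_t$, $p_t$ and $U_t$ for it as in~\eqref{eq:myerson}. Competitiveness gives $vx_t(v)\ge\alpha(v-\beta\gamma_t)$, so
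\begin{equation}\label{eq:serve}
x_t(v)\ge\alpha/2\qquad\text{for }v\ge2\beta\gamma_t .
\end{equation}

Suppose first that there are no refunds. Budget balance gives $p_t(v)\ge\gamma_tx_t(v)$, and hence $U_t(\gamma_t)\le0$. By~\eqref{eq:myerson} and~\eqref{eq:serve}, $U_t(4\beta\gamma_t)\ge\alpha\beta\gamma_t$. The function $U_t(v)/v$ is absolutely continuous with derivative $p_t(v)/v^2$, and $p_T\ge p_t$. Thus
\[
\int_{\gamma_t}^{4\beta\gamma_t}\frac{p_T(v)}{v^2}\,dv\ \ge\ \frac{U_t(4\beta\gamma_t)}{4\beta\gamma_t}-\frac{U_t(\gamma_t)}{\gamma_t}\ \ge\ \frac\alpha4 .
\]
These $T$ intervals lie in $[1,h]$ and have disjoint interiors. The integral over all of $[1,h]$ is $U_T(h)/h-U_T(1)\le1$. So $T\le4/\alpha$.

Suppose now that the auction is universally strategy-proof. Let $E_t$ be the event that the bid $2\beta\gamma_t$ is served in $\mathcal I_t$. Fix coins for which both $E_s$ and $E_t$ hold, with $s<t$. In $\mathcal I_t$, a passenger of value $2\beta\gamma_s$ is served by one of the first $s$ drivers, and so pays at least $\gamma_s\ge4\beta\gamma_t$. By bidding $2\beta\gamma_t$, they would be served and pay at most $2\beta\gamma_t$, a contradiction. The events $E_t$ are therefore disjoint, and~\eqref{eq:serve} gives $T\le2/\alpha$.
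\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}

The RF auction answers the online design question of~\cite{ss} for drivers who leave on arrival and risk-neutral passengers who cannot extend their windows. When values are known up to a factor $h$, it obtains a positive fraction of the benchmark as soon as costs are weighted by more than $1+\ln h$. For trips of unbounded size, no admissible auction does so with a weight below this threshold.

Some gaps remain. For subadditive costs and intermediate values of $\alpha$, we determine the best $\beta$ only up to a factor $3+o(1)$. For general costs, we do not know how quickly $\alpha$ can approach $\frac12$. Our guarantees say nothing about schedules whose value is below $\beta$ times their cost. Since all our impossibility results except Theorem~\ref{thm:refund} use large trips, better guarantees may hold for small vehicles on road networks. Finally, the lottery assumes that a passenger cannot enter again under another name. It would be useful to know what can be achieved without this assumption, and when drivers can also wait.

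\end{document}
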